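# Sharp thresholds for solution diversification in graph matching matched filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Erdős–Rényi graph on $n$ vertices contains several noisy copies of an $m$-vertex template, and the copies share $k$ vertices. Li, Johnson, Sussman, Priebe and Lyzinski proved that down-weighting the node similarities of the strongest copy makes a matched filter return a second copy. They need dense graphs, $m\gg\log^8 n$, asymptotically equal correlations, and $k/m$ bounded away from one. We find the sharp threshold for their estimator, allowing $m=\Theta(\log n)$ and constant correlation gaps, and we determine which copies its iteration returns. At large overlap the estimator can fail for every tuning. We then give an edge mask that recovers the second copy at every overlap and every correlation gap. It succeeds down to $(m+k)\mathcal I=2\log n$, where $\mathcal I$ is the mutual information per vertex pair of that copy. Below this threshold no estimator succeeds.

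**Index Terms.** Graph matching, subgraph detection, correlated random graphs, sharp thresholds.

## I. Introduction

The graph matching problem asks for the vertex correspondence under which two graphs agree best. For correlated Erdős–Rényi graphs of equal order, sharp recovery thresholds appear in [3], [4]. Versions with node attributes are treated in [5], [6].

In subgraph detection, a small template is matched into a much larger background graph. Sussman et al. [2] reduce this to graph matching by padding the template, and prove that the resulting *matched filter* recovers one noisy copy when $m\gg\log n$. For one noiseless copy, Shiu, Cheng and Wang [7] obtain the sharp threshold $m\,h(p)=2\log n$, where $h(p)$ is the entropy of an edge. Partially correlated graphs are studied in [8], and the peeling of several hidden submatrices in [9].

Our starting point is the work of Li et al. [1], which to our knowledge gives the only recovery guarantee for overlapping correlated copies (Theorem 1 below). They ask for sharp thresholds between edge-dominated and feature-dominated recovery, and for a penalty that tolerates large overlap. We answer both questions in their model.

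- Theorem 2 describes the penalized objective over all matchings, and Theorem 3 deduces the sharp threshold for the estimator of [1].
- Theorem 4 contains the theorem of [1]. It lowers the template size to $\Theta(\log n)$ with the exact constant, admits sparse graphs, and treats a growing number of copies.
- Theorem 5 shows that masking edges attains the information-theoretic threshold at every overlap.

As in [1], the guarantees concern exact maximizers. We make no claim about running time.

### A. Multiple correlated Erdős–Rényi graphs

A *matching* is an injection $\sigma:[m]\to[n]$. We use the model of [1] with a common core.

**Definition 1.** Let $K\subset[m]$ have size $k\le m-1$, and put $J=[m]\setminus K$. The *copies* are matchings $\pi_1,\dots,\pi_N$ that agree on the *core* $K$ and have pairwise disjoint *petals* $\pi_a(J)$. The template $A$ and background $B$ are graphs on $[m]$ and $[n]$ with Bernoulli$(p)$ edge indicators, such that:

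1. For each pair $e\subset[m]$, the variables $A_e,B_{\pi_1(e)},\dots,B_{\pi_N(e)}$ form a *block*. Every other entry of $B$ is its own block. Distinct blocks are independent.
2. The correlation of $A_e$ and $B_{\pi_a(e)}$ is $\rho_0\ge0$ if $e\subset K$, and $\rho_a\ge0$ otherwise.

Dependence within a block is otherwise arbitrary. The pairs $(i,\pi_a(i))$ are called *planted*. We also observe a similarity matrix $S\in[0,1]^{m\times n}$.

The *two-copy model* of [1] has $N=2$ and $(\rho_1,\rho_0,\rho_2)=(r_1,r_2,r_3)$, with $r_1>r_2>r_3$. Thus $\pi_1$ is the strong copy and $\pi_2$ the weak one. In this model the entries of $S$ are independent of each other and of the graphs. Their means are $\mu_1,\mu_2,\mu_3$ on the planted pairs of the strong petal, core and weak petal respectively, and $\mu_4$ elsewhere.

### B. Notation

Put $c=4p(1-p)$. Parameters may depend on $n$ unless called fixed. We always assume
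$$m\to\infty,\qquad N\log m=o(cm).\tag{1}$$
The abbreviation w.h.p. means with probability tending to one. Implied constants may depend on fixed parameters. We write $M_u=u(2m-u-1)/2$ for the number of pairs in $[m]$ that meet a given $u$-set. The mutual information, in nats, of two Bernoulli$(p)$ variables with correlation $r$ is $\mathcal I(p,r)$.

## II. Solution diversification

For $\gamma\in[-1,1]$ let $W_e=2A_e-1-\gamma$ and $Y_f=2(B_f-p)$. Given $\lambda\ge0$ and a score matrix $S'$, the matched filter maximizes
$$F(\sigma)=H(\sigma)+\lambda\sum_i S'_{i\sigma(i)},\qquad H(\sigma)=2\sum_e W_eY_{\sigma(e)}.$$
Up to an additive constant, $\gamma=0$ gives the centered padding of [1], [2]. The choice $\gamma=-1$ gives their naive padding after rescaling.

The *node mask* of [1] starts from $S'=S$. Each time a matching $\sigma$ is returned, it multiplies the entries $S'_{i\sigma(i)}$ by $1-\epsilon$. In statements about the two-copy model, $S'$ is $S$ masked once along $\pi_1$.

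**Theorem 1** (Li et al. [1, Theorem 2]). *Take the two-copy model with $\gamma=0$ and $\mu_1>\mu_2>\mu_3>\mu_4$, and fix $\alpha\in[1/2,1)$. Suppose that*

- *$m-k=\Theta(m)$ and $m^{1-\alpha}\gg\log^4n$;*
- *$\lambda=m^\alpha$ and $r_1-r_3\ll m^{\alpha-1}$;*
- *$p,r_1,r_2,r_3$ are bounded away from $0$ and $1$;*
- *$\mu_3-(1-\epsilon)\mu_1$, $(1-\epsilon)\mu_2-\mu_4$ and $\mu_3-\mu_4$ exceed a positive constant.*

*Then $\pi_2$ is the unique maximizer with probability $1-e^{-\omega(\log n)}$.*

### A. Exact limits of down-weighting

A *pattern* $\phi$ is a partial matching made of planted pairs. The pattern $\phi_\sigma$ of $\sigma$ is obtained by deleting its unplanted pairs. Let $d(\phi,\pi_a)$ count the *displaced* vertices, namely those at which $\phi$ is undefined or differs from $\pi_a$.

Suppose $\phi$ uses $z$ core vertices and $x_a$ vertices of petal $a$, and is undefined at $u$ vertices. Its total correlation is
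$$R(\phi)=\rho_0z(z-1)+\sum_a\rho_ax_a(x_a-1+2z).$$
The other $u$ vertices can gain correlation by fitting noise. To measure this, let $Y$ be distributed as $Y_f$ and independent of $W_e$, and set
$$\psi(\theta)=\mathbb E\log\mathbb E\big[e^{\theta W_eY}\mid W_e\big],\qquad g(t)=\inf_{\theta>0}\frac{t+\psi(\theta)}{c\,\theta}.$$
Put $G(0)=0$ and $G(u)=2cM_u\,g(u\log n/M_u)$. If $s$ bounds the unplanted scores from above, define
$$\Phi(\phi)=cR(\phi)+G(u)+\lambda\sum_{i\in\operatorname{dom}\phi}S'_{i\phi(i)}+\lambda su.$$

Our lower bounds use the following condition.

**(L)** We have $n\ge(N+2)m$. The unplanted entries of $S$ are i.i.d. and independent of the graphs, with a fixed law whose support has maximum $s$. Either $p$ is bounded away from $0$ and $1$, or $\log n=o(cm)$.

**Theorem 2.** *Fix $\delta>0$.*

*(a) With probability $1-e^{-\Omega(cm/N)}$, simultaneously for all $a,\sigma,\lambda,s$ and all $S'$ with unplanted entries at most $s$,*
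$$F(\sigma)-F(\pi_a)\le\Phi(\phi_\sigma)-\Phi(\pi_a)+\delta cm\,d(\phi_\sigma,\pi_a).$$

*(b) Under (L), w.h.p. for every $a$ and $\phi$ there is a matching $\sigma$ with pattern $\phi$ such that*
$$F(\sigma)-F(\pi_a)\ge\Phi(\phi)-\Phi(\pi_a)-\delta(cm+\lambda)\,d(\phi,\pi_a)$$
*for all $\lambda$ and all $S'$ that agree with $S$ on unplanted pairs.*

The errors are proportional to the distance from a copy, so the theorem resolves even a single misplaced vertex. All theorems are proved in the Appendix.

Now take the two-copy model with $k/m\to\kappa\in(0,1)$. Suppose the planted scores on the strong petal, core and weak petal have fixed laws, represented by independent variables $X_1,X_2,X_3$.

A departure from $\pi_2$ is described by $v=(y,w_1,w_2)\ge0$. In units of $m$, it moves $y$ vertices to the strong petal, discards $w_1$ petal vertices, and discards $w_2$ core vertices. We require $x=1-\kappa-y-w_1\ge0$ and $z=\kappa-w_2\ge0$. With $w=w_1+w_2$ and $|v|=y+w$, the edge value of $v$ is
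$$E(v)=r_2z^2+r_3x(x+2z)+r_1y(y+2z)+w(2-w)\,g\Big(\frac{2\beta}{2-w}\Big),$$
where $\beta$ is specified in Theorem 3. Its best feature gain is
$$T(v)=\sup\Big\{(1-\kappa)\mathbb E\big[f_0\cdot((1-\epsilon)X_1-X_3)+f_1\cdot(s-X_3)\big]+\kappa\,\mathbb E\big[f_2\cdot(s-(1-\epsilon)X_2)\big]\Big\}.$$
The supremum is over $[0,1]$-valued functions $f_0,f_1$ of $(X_1,X_3)$ and $f_2$ of $X_2$ such that
$$f_0+f_1\le1,\qquad(1-\kappa)\mathbb Ef_0=y,\qquad(1-\kappa)\mathbb Ef_1=w_1,\qquad\kappa\,\mathbb Ef_2=w_2.$$

**Theorem 3.** *In this setting assume (L), fix $r_1,r_2,r_3,\epsilon,\gamma$, and let $\lambda/(cm)\to\ell<\infty$. Suppose either that $p$ is fixed and $(\log n)/m\to\beta<\infty$, or that $\log n=o(cm)$ and $\beta=0$. Put*
$$\Delta=\inf_{v\ne0}\frac{E(0)-E(v)-\ell\,T(v)}{|v|}.$$
*If $\Delta>0$, then w.h.p. $\pi_2$ is the unique maximizer of $F$. If $\Delta<0$, then w.h.p. it is not a maximizer.*

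For moderate $\lambda$, the answer is simpler and extends to $N$ copies. Write $\rho^*=\max_{a\ge1}\rho_a$ and $g_*=g(2\log n/(m-1))$.

**Theorem 4.** *Fix $\delta\in(0,1)$. Suppose $\min(\rho_0,\rho^*)\ge g_*+\delta$ and $\lambda\le\delta^4cm/128$. Suppose also that $m-k\ge\delta m$, or that one of $\rho_1,\dots,\rho_N$ exceeds all the others by at least $\delta$. The following hold with probability $1-e^{-\Omega(cm/N)}$.*

*(a) For every $S'\in[0,1]^{m\times n}$, every maximizer of $F$ is a copy.*

*(b) In the two-copy model with $m-k\ge\delta m$, put*
$$\Gamma=\lambda\big(\mu_3-(1-\epsilon)\mu_1\big)-c(r_1-r_3)(m+k-1).$$
*The unique maximizer is $\pi_2$ if $\Gamma>0$ and $\pi_1$ if $\Gamma<0$, outside a further event of probability $\exp\{-\Omega(\Gamma^2/(1+\lambda^2/m))\}$.*

*(c) Iterate the node mask with any $\epsilon\in(0,1]$, and put*
$$\xi_a=\lambda\sum_{i\in J}S_{i\pi_a(i)}+H(\pi_a)-\max_{a'}H(\pi_{a'}).$$
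*If $\xi_a>0$, copy $a$ is returned within $N(1+\epsilon^{-1}\log(\lambda m/\xi_a))$ rounds. If $\xi_a<0$, it is never returned.*

*Conversely, suppose instead that $p$ is bounded away from $0$ and $1$, $\max(\rho_0,\rho^*)\le g_*-\delta$, and $\lambda\le\delta cm/2$. Then w.h.p. no copy is a maximizer for any $S'\in[0,1]^{m\times n}$.*

Under the hypotheses of Theorem 1 we have $g_*\to0$ and $\Gamma=\Theta(m^\alpha)$. Part (b) then gives its conclusion with failure probability $e^{-\Omega(m)}$, without using the conditions on $\mu_2$ and $\mu_4$.

For the template size, note that $g(t)<r$ exactly when $t<I_\gamma(r):=\sup_{\theta>0}(cr\theta-\psi(\theta))$. Suppose $p,\gamma$ are fixed, $m-k=\Theta(m)$, $\lambda=o(m)$, and all correlations tend to $r\in(0,1)$. The critical size is then
$$m\sim\frac{2\log n}{I_\gamma(r)}.$$
For sparse graphs, $g_*\to0$ as soon as $mp(1-p)\gg\log n$.

**Remark 1.** Take $N=o(m/\log m)$ copies, with $p,k,\lambda$ and the correlations scaled as in Theorem 1. If the petal scores are independent with means bounded away from zero, Hoeffding's inequality gives $\xi_a=\Theta(\lambda m)$ for all $a$ w.h.p. All copies then appear within $O(N/\epsilon)$ rounds, however small $\epsilon$ is.

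### B. Masking edges

Penalizing edges is mentioned, without analysis, in [1, Remark 1]. Our version overwrites each recovered copy with a faint noiseless image of the template. The faint image loses to any unrecovered petal but still beats noise. The core therefore stays in place, and we never need to identify it.

The inputs are one copy $\pi_1$, the density $p$, numbers $r,\delta\in(0,1)$, and an integer $0\le k_0\le k$.

1. Set $\zeta=r+\delta$ and $\gamma=(h_0-h_1)/(h_0+h_1)$, where
$$h_1=\operatorname{logit}(p+r(1-p))-\operatorname{logit}p,\qquad h_0=\operatorname{logit}p-\operatorname{logit}(p(1-r)).$$
2. Starting from $\sigma=\pi_1$, repeat the following $N-1$ times.
   - Replace $B_{\sigma(e)}$ by $p+\zeta(A_e-p)$ for every pair $e$.
   - Maximize $H$ over matchings that agree with $\pi_1$ on at least $k_0$ vertices. Output a maximizer and call it $\sigma$.

Theorem 1 also presupposes that $\pi_1$ is known, since the mask is placed on it. When Theorem 4(a) applies, it supplies a first copy with $\lambda=0$.

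**Theorem 5.** *Fix $\delta\in(0,1)$.*

*(a) Suppose $\rho_a\ge r+2\delta$ for all $a\ge2$, and*
$$(m+k_0-1)\,\mathcal I(p,r)\ge2\log n.$$
*If $N\ge3$, suppose also that $m-k\ge\delta m$, or that $\rho_2,\dots,\rho_N$ differ pairwise by at least $\delta$. With probability $1-e^{-\Omega(cm/N)}$, the outputs are exactly $\pi_2,\dots,\pi_N$ in some order.*

*(b) Fix $p,\rho_2\in(0,1)$ and suppose*
$$(m+k-1)\,\mathcal I(p,\rho_2)\le(2-\delta)\log n.$$
*Let $\pi_2|_J$ be uniform among injections avoiding the other copies. Given the copies, let the entries of $B$ be conditionally independent given $A$, and let the entries of $S$ be independent of each other and of the graphs. Let the planted scores of petal $2$ and the unplanted scores have fixed laws $\nu$ and $\nu_0$, with $D_{\rm KL}(\nu\|\nu_0)<\infty$. Then every estimator recovers $\pi_2$ with probability $o(1)$, even given $A,B,S,K$ and all the other copies.*

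Take $k_0=k$ and $r$ slightly below $r_3$. For fixed $p$ and $r_3$, the threshold for the recovery problem in Theorem 1 is then
$$(m+k)\,\mathcal I(p,r_3)=2\log n.$$
This holds for every $0\le k\le m-1$, whatever $r_1$ and $r_2$ are. If $k$ is unknown, taking $k_0=0$ costs at most a factor of two in $m$.

## III. Examples

### A. Constant planted scores

In Theorem 3 let $\beta=0$ and $X_j\equiv\mu_j$. Write $\bar\kappa=1-\kappa$ and $\mu_j'=(1-\epsilon)\mu_j$. Up to a common constant, the values of $E+\ell T$ at the six vertices of its domain are as follows.

| Petal used | Core kept | Core discarded |
|---|---|---|
| Weak | $r_2\kappa^2+r_3(1-\kappa^2)+\ell(\bar\kappa\mu_3+\kappa\mu_2')$ | $r_3\bar\kappa^2+\ell(\bar\kappa\mu_3+\kappa s)$ |
| Strong | $r_2\kappa^2+r_1(1-\kappa^2)+\ell(\bar\kappa\mu_1'+\kappa\mu_2')$ | $r_1\bar\kappa^2+\ell(\bar\kappa\mu_1'+\kappa s)$ |
| Neither | $r_2\kappa^2+\ell(\bar\kappa s+\kappa\mu_2')$ | $\ell s$ |

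The function is convex in $(y,w_1)$ and, separately, in $w_2$. It is therefore bounded by the product interpolation of these values, which puts weight at least $|v|$ outside the upper left entry. Hence $\Delta>0$ exactly when that entry is strictly largest.

For example, take $(r_1,r_2,r_3)=(0.9,0.7,0.5)$, $\kappa=\mu_3=s=1/2$ and $\epsilon=1$. Recovery succeeds for $1.2<\ell<1.7$. Below this window the strong copy beats the weak one. Above it, the filter gains by trading the core for noise.

### B. An overlap barrier

The simulations in [1] use Beta scores. The next result covers any fixed Beta laws.

**Corollary 1.** *In the two-copy model fix $r_1,r_3$ and assume (L) with $s>0$. Suppose the weak-petal scores have a fixed law with $0$ in its support, $m-k\to\infty$, and $k/m\to\kappa>r_3/r_1$. Then w.h.p. no choice of $\lambda\ge0$ and $\epsilon\in[0,1]$ makes $\pi_2$ a maximizer.*

*Proof.* W.h.p. some $i\in J$ has $S_{i\pi_2(i)}=o(1)$. Sending $i$ to $\pi_1(i)$ raises $\Phi(\pi_2)$ by at least $2c(r_1k-r_3(m-1))-o(\lambda)$. Leaving $i$ undefined raises it by at least $\lambda(s-o(1))-2cm$. The first gain is $\Omega(cm+\lambda)$ if $\lambda\le4cm/s$, and the second is $\Omega(cm+\lambda)$ otherwise. Apply Theorem 2(b). ∎

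## IV. Conclusion and discussion

Node masks work at logarithmic template size, within the region given by Theorem 3. Their failure at large overlap comes from the penalty, since the edge mask reaches the information-theoretic limit there.

We have not treated the critical case $\Delta=0$ or overlaps without a common core. It also remains open whether Frank–Wolfe iterations find the maximizers studied here.

## V. Appendix

### A. Proof of Theorem 2

As in [1], we separate edge and feature contributions. The edge analysis has three steps. Proposition 1 controls the part of a matching inside the copies, using Janson's coloring argument [10]. Proposition 2 bounds the remainder from above. Proposition 3 shows that this bound is attained, using Frieze's device of strengthening a second moment estimate by concentration [11]. Related second moment arguments for noiseless copies appear in [12].

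We repeatedly use an elementary consequence of Taylor's formula. If $|X|\le4$ and $\mathbb EX^2\le4c$, then for an absolute constant $C$,
$$\log\mathbb Ee^{t(X-\mathbb EX)}\le Cct^2\qquad(|t|\le1).\tag{2}$$

**Lemma 1.** *The function $g$ is nondecreasing and subadditive, $0\le g\le1$, and $g(\eta c)=O(\sqrt\eta)$ for $0\le\eta\le1$, uniformly in $p,\gamma$. The functions $M\mapsto Mg(x/M)$ and $G$ are nondecreasing.*

*Proof.* Jensen's inequality gives $\psi\ge0$. Thus $g$ is nonnegative, nondecreasing and concave, hence subadditive. Maximizing $W_eY$ over $Y$ gives
$$\psi(\theta)\le\theta\big[2p(1-p)(1-\gamma)+2p(1-p)(1+\gamma)\big]=c\theta,$$
so $g\le1$. By (2), $\psi(\theta)\le Cc\theta^2$ for $\theta\le1$. This gives $g(0)=0$, and the choice $\theta=\sqrt\eta$ bounds $g(\eta c)$. Finally, $cMg(x/M)=\inf_\theta(x+M\psi(\theta))/\theta$ is nondecreasing in both $x$ and $M$. ∎

For $Q\subseteq U\subseteq[m]$, let $\mathcal E(Q,U)$ be the set of pairs that meet $Q$ and avoid $U\setminus Q$. If $|U|=u\ge1$, then
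$$|\mathcal E(Q,U)|=|Q|(m-u)+\binom{|Q|}2\le\frac{|Q|}{u}M_u.\tag{3}$$

**Lemma 2.** *Fix $\eta>0$. With probability $1-e^{-\Omega(cm)}$, for all $Q\subseteq U\subseteq[m]$,*
$$\Big|\sum_{e\in\mathcal E(Q,U)}(A_e-p)\Big|\le\eta cM_{|U|}.$$

*Proof.* By (2) and Chernoff's bound, one choice with $|U|=u\ge1$ fails with probability at most $2e^{-\Omega(cmu)}$. There are at most $(2m)^u$ such choices. Sum over $u$ using (1). ∎

Let $V_*=\bigcup_a\pi_a([m])$ and $V_0=[n]\setminus V_*$. For a partial injection $\tau$ into $V_*$, define $H(\tau)$ by summing over pairs in its domain. For $d\ge1$ and large $m$, the number of choices of $(a,\tau)$ with $d(\phi_\tau,\pi_a)=d$ is at most
$$N\big(m(Nm+1)\big)^d\le m^{4d}.\tag{4}$$

**Proposition 1.** *With probability $1-e^{-\Omega(cm/N)}$, for all $a$ and $\tau$, writing $d=d(\phi_\tau,\pi_a)$,*
$$\big|H(\tau)-H(\pi_a)-c\big(R(\phi_\tau)-R(\pi_a)\big)\big|\le\delta cmd.$$

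*Proof.* The term $W_eY_{\tau(e)}$ has mean zero unless $\tau(e)=\pi_{a'}(e)$ as sets for some $a'$. In that case its mean is $c$ times the corresponding correlation. These terms are counted by $R(\phi_\tau)$, except when $\tau$ swaps the two endpoints. Swapped pairs are disjoint and consist of displaced vertices. So the mean of $H(\tau)-H(\pi_a)$ is within $cd$ of $c(R(\phi_\tau)-R(\pi_a))$.

Pairs with no displaced endpoint cancel. Two sums remain, one for $\tau$ and one for $\pi_a$, each with at most $md$ terms. Every term satisfies the hypotheses of (2).

In either sum, a term depends on at most two blocks, and a block enters at most $N+1$ terms. Greedy coloring splits the sum into $\chi=2N+1$ classes, each consisting of terms on disjoint blocks. By Hölder's inequality and (2), the centered sum has log moment generating function at most $Cc\chi mdt^2$ for $|t|\le1/\chi$.

Take $|t|$ to be a small constant multiple of $1/\chi$. A deviation of $\delta cmd/8$ then has probability at most $2e^{-\Omega(cmd/N)}$. Conclude by (4) and (1). ∎

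For a matching $\sigma$, let $U_0=\sigma^{-1}(V_0)$ and $u_0=|U_0|$, and let $\tau$ be its restriction to $[m]\setminus U_0$. Then $\phi_\tau=\phi_\sigma$ and
$$H(\sigma)=H(\tau)+2Z_\sigma,\qquad Z_\sigma=\sum_{e\cap U_0\ne\emptyset}W_eY_{\sigma(e)}.\tag{5}$$
The variables $Y_{\sigma(e)}$ in $Z_\sigma$ are independent of each other and of $A$.

**Proposition 2.** *With probability $1-e^{-\Omega(cm)}$, for all $a$ and $\sigma$, writing $d=d(\phi_\sigma,\pi_a)$,*
$$2Z_\sigma\le G(u_0)+\delta cmd.$$
*If $\log n=o(cm)$, we may also require $2Z_\sigma\ge-\delta cmd$.*

*Proof.* Assume $u_0\ge1$, and put $M=M_{u_0}\le md$. Condition on an $A$ satisfying Lemma 2. Among the pairs meeting $U_0$, there are at most $(1+4\eta)pM$ edges and at most $(1+4\eta)(1-p)M$ non-edges. Each pair has a nonnegative conditional log moment generating function, so
$$\log\mathbb E[e^{\theta Z_\sigma}\mid A]\le(1+4\eta)M\psi(\theta).$$
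Optimizing Chernoff's bound gives
$$\mathbb P\big(Z_\sigma>(1+4\eta)cMg(x/M)\mid A\big)\le e^{-x}.$$

Take $x=u_0\log n+\eta cmd$. Each $\tau$ has at most $n^{u_0}$ extensions, so by (4) the total failure probability is $e^{-\Omega(cm)}$. By Lemma 1,
$$Mg(x/M)\le Mg(u_0\log n/M)+md\,g(\eta c).$$
Hence $2Z_\sigma\le G(u_0)+O(\sqrt\eta)\,cmd$, and we choose $\eta$ small.

For the lower bound, (2) gives $\mathbb P(2Z_\sigma<-\delta cmd\mid A)\le e^{-\Omega(cmd)}$. When $\log n=o(cm)$, this survives a union bound over $(m^4n)^d$ choices. ∎

**Proposition 3.** *Assume (L). W.h.p., for every $a$ and every pattern $\phi$ with undefined set $U$, there is a matching $\sigma$ extending $\phi$ such that $\sigma(U)\subset V_0$,*
$$S_{i\sigma(i)}\ge s-\delta\quad(i\in U),\qquad 2Z_\sigma\ge G(|U|)-5\delta cm\,d(\phi,\pi_a).$$

*Proof.* Write $u=|U|$ and $d=d(\phi,\pi_a)$. We may assume $1\le u\le d$. An unplanted score is at least $s-\delta$ with a fixed probability $q>0$.

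First suppose $\log n=o(cm)$. Since $|V_0|\ge2m$, a greedy choice gives an injection $[m]\to V_0$ with all scores at least $s-\delta$, except with probability at most $m(1-q)^m$. Use it to extend every pattern. Lemma 1 gives $G(u)=o(cmu)$, so Proposition 2 finishes this case.

By splitting into subsequences, we may now assume that $p$ is bounded away from $0$ and $1$ and that $m\le\log^2n$. All estimates below are uniform in $\phi$.

*Step 1: candidate vertices.* Split $V_0$ into $m$ nearly equal parts. By Chernoff's bound, w.h.p. each part $i$ contains a set $P_i$ of $n_0=\lfloor n/m^2\rfloor$ vertices $j$ with $S_{ij}\ge s-\delta$. Condition on these sets. Condition also on an $A$ satisfying Lemma 2 with $\eta\to0$ sufficiently slowly. Let $Z^*$ be the maximum of $Z_\sigma$ over the $n_0^u$ extensions of $\phi$ with $\sigma(i)\in P_i$ for $i\in U$.

*Step 2: tilting.* Put $t=u\log n_0/M_u$ and $D(\theta)=\theta\psi'(\theta)-\psi(\theta)$. As $\theta\to\infty$, $\psi'(\theta)$ increases to $c$. By Dini's theorem the convergence is uniform in $(p,\gamma)$. Fix $\theta_0$ with $\psi'(\theta_0)\ge c(1-\delta)$.

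If $D(\theta_0)\le t$, take $\theta=\theta_0$. Otherwise take $\theta\in(0,\theta_0)$ with $D(\theta)=t$, in which case $cg(t)\le(t+\psi(\theta))/\theta=\psi'(\theta)$. Either way,
$$D(\theta)\le t,\qquad\psi'(\theta)\ge c(g(t)-\delta).\tag{6}$$

For $Q\subseteq U$ define
$$L_{\sigma,Q}=\prod_{e\in\mathcal E(Q,U)}\frac{\exp(\theta W_eY_{\sigma(e)})}{\mathbb E[\exp(\theta W_eY_{\sigma(e)})\mid A]},\qquad L_\sigma=L_{\sigma,U}.$$
Under the law with density $L_\sigma$, the summands of $Z_\sigma$ and of $\log L_{\sigma,Q}$ are independent and uniformly bounded. By Lemma 2, the mean of $Z_\sigma$ is $M_u\psi'(\theta)+o(mu)$. By Lemma 2, (3) and (6), the mean of $\log L_{\sigma,Q}$ is
$$|\mathcal E(Q,U)|\,D(\theta)+o(mu)\le|Q|\log n_0+o(mu).$$
Hoeffding's inequality bounds the probability of a deviation $um^{3/4}$ by $2e^{-\Omega(u\sqrt m)}$, and there are $2^u$ sets $Q$. So for some $\eta_n\to0$, the event
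$$\mathcal G_\sigma=\big\{Z_\sigma\ge M_u\psi'(\theta)-\eta_nmu,\quad L_{\sigma,Q}\le n_0^{|Q|}e^{\eta_nmu}\text{ for all }Q\subseteq U\big\}$$
has tilted probability at least $1/2$.

*Step 3: second moment.* Let $X=\sum_\sigma L_\sigma\mathbf 1_{\mathcal G_\sigma}$, so that $\mathbb EX\ge n_0^u/2$. Suppose $\sigma$ and $\sigma'$ agree within $U$ exactly on $Q$. Then $L_\sigma$ and $L_{\sigma'}$ share exactly the entries of $B$ indexed by $\sigma(\mathcal E(Q,U))$. Therefore $L_\sigma L_{\sigma'}/L_{\sigma,Q}$ has mean one, and
$$\mathbb E[L_\sigma L_{\sigma'}\mathbf 1_{\mathcal G_\sigma}]\le n_0^{|Q|}e^{\eta_nmu}.$$
There are at most $n_0^{2u-|Q|}$ such ordered pairs, so $\mathbb EX^2\le2^un_0^{2u}e^{\eta_nmu}$. By Cauchy–Schwarz,
$$\mathbb P\big(Z^*\ge M_u\psi'(\theta)-\eta_nmu\big)\ge\mathbb P(X>0)\ge e^{-o(mu)}.\tag{7}$$

*Step 4: concentration.* Talagrand's inequality [13, Theorem 6.6] states that a convex function $f$ of independent $[-1,1]$-valued variables, with Euclidean Lipschitz constant $\Lambda$, satisfies
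$$\mathbb P(|f-\operatorname{med}f|\ge x)\le4e^{-x^2/(16\Lambda^2)}.$$
As a function of the entries of $B$, $Z^*$ is a maximum of affine functions, with $\Lambda^2\le16mu$. Hence (7) forces $\operatorname{med}Z^*\ge M_u\psi'(\theta)-o(mu)$.

A second application gives $Z^*\ge\operatorname{med}Z^*-\delta cmd$, except with probability $4e^{-\Omega(md)}$. By (4), w.h.p. this holds for all $a$ and $\phi$. Lemma 1 gives $g(t)\ge g(u\log n/M_u)-o(1)$. Together with (6), this proves the claim. ∎

*Proof of Theorem 2.* For (a), insert Propositions 1 and 2 into (5). Use $G(u_0)\le G(u)$, and bound each of the $u$ unplanted scores by $s$. For (b), take the extension from Proposition 3, for which $\tau=\phi$, and apply Proposition 1. Its unplanted scores sum to at least $(s-\delta)u$. Finally rescale $\delta$. ∎

### B. Proof of Theorem 3

Consider a pattern that moves a fraction $\alpha_0$ of $J$ to the strong petal, and discards fractions $\alpha_1$ of $J$ and $\alpha_2$ of $K$. Assign it the type
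$$v=\big((1-\kappa)\alpha_0,\ (1-\kappa)\alpha_1,\ \kappa\alpha_2\big).$$
Uniformly over patterns, $d(\phi,\pi_2)=(1+o(1))m|v|$. Expanding $R$ and using the uniform continuity of $g$ from Lemma 1 gives
$$cR(\phi)+G(u)-cR(\pi_2)=cm^2\big(E(v)-E(0)+o(1)|v|\big).\tag{8}$$

Let $mT_n(v)$ be the largest gain in total score over $\pi_2$ among patterns of type $v$, where undefined vertices score $s$. We claim that $T_n(v)-T(v)\to0$ in probability, uniformly over attainable types.

By the law of large numbers, the empirical law of $(S_{i\pi_1(i)},S_{i\pi_2(i)})_{i\in J}$ converges to the law of $(X_1,X_3)$ in Wasserstein distance. So w.h.p. a uniform index $i\in J$ can be coupled to $(X_1,X_3)$ with mean score discrepancy $o(1)$. The same holds for $K$ and $X_2$.

Conditional expectation under these couplings transfers the weights $f_j$ in either direction. It preserves their constraints and changes their value by $o(1)$. On the finite side, optimizing the weights is a transportation problem with integer margins. It has an integral optimum, which is a pattern. This proves the claim.

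Small types need a relative bound. Let $b_0,b_1,b_2$ be the essential suprema of the three gains in the definition of $T$, and put $T_0(v)=b_0y+b_1w_1+b_2w_2$. Almost surely $T_n(v)\le T_0(v)+o(1)|v|$.

Fix $\delta>0$. If $|v|$ is below a small constant, we can take each $f_j$ to be a multiple, at most $1/2$, of the indicator that its gain exceeds $b_j-\delta$. This gives $T(v)\ge T_0(v)-\delta|v|$. Using the claim for the remaining types, w.h.p.
$$T_n(v)\le T(v)+2\delta|v|\quad\text{for all attainable }v.\tag{9}$$

If $\Delta>0$, then (8) and (9) with small $\delta$ give $\Phi(\pi_2)-\Phi(\phi)\ge(\Delta/2)\,cm\,d(\phi,\pi_2)$ for every $\phi$. Apply Theorem 2(a).

If $\Delta<0$, choose $v$ with $E(v)+\ell T(v)>E(0)$. Round its coordinates down to attainable types $v_n\to v$. Scaling down the $f_j$ shows that $\liminf T(v_n)\ge T(v)$. By (8) and the claim, w.h.p. some pattern has $\Phi(\phi)-\Phi(\pi_2)=\Omega(cm^2)$. Apply Theorem 2(b). ∎

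### C. Proof of Theorem 4

The following deterministic lemma rules out mixtures of copies.

**Lemma 3.** *Fix $\delta\in(0,1)$. Let $r\ge0$ and $\min(\rho_0,\rho^*)\ge r+\delta$. Suppose $m-k\ge\delta m$, or one of $\rho_1,\dots,\rho_N$ exceeds all the others by at least $\delta$. For large $m$, every pattern $\phi$ admits an $a$ with $\rho_a>\rho^*-\delta^2/16$ and*
$$R(\pi_a)-R(\phi)-2rM_u\ge\frac{\delta^4}{64}\,m\,d(\phi,\pi_a).$$

*Proof.* The quantity $R(\phi)+2rM_u$ is a sum over ordered pairs of distinct template vertices. A pair with an undefined endpoint has value $r$, and a pair joining different petals has value $0$. Call both kinds *broken*. The value of any other pair is its correlation.

Let $a^*$ attain $\rho^*$. No pair has larger value under $\phi$ than under $\pi_{a^*}$. Under the second alternative, each pair with a displaced endpoint loses at least $\delta$. The total loss is at least $\delta(m-1)d(\phi,\pi_{a^*})$, which suffices.

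Under the first alternative put $b=m-k$ and $\eta=\delta^2/16$. Choose $a$ maximizing $x_a$, so that $x_{a'}\le b/2$ for $a'\ne a$.

*Case 1: $\rho_a>\rho^*-\eta$.* Compare $\phi$ with $\pi_a$, and let $d=d(\phi,\pi_a)$. Each displaced vertex is the first entry of at least $b/2$ broken pairs, and each broken pair loses at least $\delta/2$. At most $2md$ other pairs change, each gaining at most $\eta$. The net loss is at least $(\delta b/4-2\eta m)d\ge\delta^2md/8$.

*Case 2: $\rho_a\le\rho^*-\eta$.* Compare $\phi$ with $\pi_{a^*}$. An ordered pair in $J$ loses at least $\eta$ unless both its ends lie in one petal $a'\ne a$. The number of exceptions is at most
$$\sum_{a'\ne a}x_{a'}^2\le x_a(b-x_a)\le b^2/4.$$
The loss is therefore at least $\eta(b(b-1)-b^2/4)\ge\eta b^2/4\ge\delta^4m^2/64$. So $a^*$ has the required property. ∎

*Proof of Theorem 4.* (a) We have $G(u)\le2cg_*M_u$ for all $u$. Apply Lemma 3 with $r=g_*$, and Theorem 2(a) with $\lambda=0$ and tolerance $\delta^4/256$. Every $\sigma$ then admits an $a$ with
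$$H(\pi_a)-H(\sigma)\ge\frac{3\delta^4}{256}\,cmd,\qquad d=d(\phi_\sigma,\pi_a).\tag{10}$$
The feature terms differ by at most $\lambda d\le\delta^4cmd/128$. A maximizer must therefore have $d=0$.

(b) By (a), only the sign of $F(\pi_2)-F(\pi_1)$ matters. The core terms cancel, and the mean is $(m-k)\Gamma$. The difference is a sum of independent terms: at most $m^2$ bounded block terms and at most $2m$ score terms of range $\lambda$. Apply Hoeffding's inequality.

(c) By (a), every output is a copy. The core scores contribute equally to all copies, so we omit them. Put $H^*=\max_{a'}H(\pi_{a'})$. Until it is returned, copy $a$ has value $H^*+\xi_a$. Some copy always has value at least $H^*$, which settles the case $\xi_a<0$.

A copy already returned $t$ times has value at most $H^*+\lambda me^{-\epsilon t}$. If $\xi_a>0$, each other copy can therefore be returned at most $1+\epsilon^{-1}\log(\lambda m/\xi_a)$ times before copy $a$. This gives the bound.

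For the converse, $g_*\ge\delta$ forces $m=O(\log n)$ by Lemma 1. Thus (L) holds for the zero score matrix. Apply Theorem 2(b) to the empty pattern, with $\lambda=0$ and tolerance $\delta/4$. For each $a$ it gives a $\sigma$ with
$$H(\sigma)-H(\pi_a)\ge\delta cm(m-1)-\delta cm^2/4>\delta cm^2/2.$$
The actual feature terms differ by at most $\lambda m\le\delta cm^2/2$, so $\pi_a$ is not a maximizer. ∎

### D. Proof of Theorem 5

(a) Put $\theta=(h_0+h_1)/4$. Tilting an independent Bernoulli$(p)$ entry by $e^{\theta W_eY}$ shifts its logit by $2\theta W_e$. This shift is $h_1$ if $A_e=1$ and $-h_0$ if $A_e=0$. The tilted entry thus has marginal Bernoulli$(p)$ and correlation $r$ with $A_e$. Consequently
$$\psi'(\theta)=cr,\qquad\theta\psi'(\theta)-\psi(\theta)=\mathcal I(p,r),$$
and so $g(\mathcal I(p,r))\le r$.

A feasible matching has $u\le m-k_0$. For $u\ge1$ this gives $u\log n/M_u\le2\log n/(m+k_0-1)\le\mathcal I(p,r)$. Hence
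$$G(u)\le2crM_u.\tag{11}$$

For a set $\mathcal F\subseteq[N]$ containing $1$, consider the background in which the copies in $\mathcal F$ have been overwritten. An overwritten entry has $Y_{\pi_a(e)}=2\zeta(A_e-p)$. It remains a function of block $e$. It has mean zero, absolute value at most $2$ and second moment at most $c$, and $\mathbb E[W_eY_{\pi_a(e)}]=c\zeta$. The proof of Proposition 1 therefore applies, with $\rho_0$ and the $\rho_a$ for $a\in\mathcal F$ replaced by $\zeta$.

We need this simultaneously for all $\mathcal F$, because the order of discovery is random. For given $(a,\tau)$ at distance $d$, only petal $a$ and at most $d$ other petals are involved. Varying $\mathcal F$ thus multiplies the count (4) by at most $2^{d+1}$, which the union bound absorbs. Proposition 2 involves no overwritten entry. So Theorem 2(a) holds for all $\mathcal F$ at once, with probability $1-e^{-\Omega(cm/N)}$.

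Work on this event, and suppose inductively that the matchings overwritten so far are the copies in some $\mathcal F\ne[N]$. The core and the recovered petals have correlation $\zeta=r+\delta$. Each remaining petal has correlation at least $\zeta+\delta$. The hypotheses of Lemma 3 therefore hold.

By (11), every feasible $\sigma$ satisfies (10) for some $a$ whose current correlation exceeds $\zeta+\delta-\delta^2/16>\zeta$. Such an $a$ lies outside $\mathcal F$. All copies are feasible because $k_0\le k$. Hence every maximizer is a new copy, which completes the induction.

(b) We use a standard change of measure. Condition on $K$ and the other copies, and put $b=m-k$. Let $\mathbb P_\tau$ be the law of $(A,B,S)$ when $\pi_2|_J=\tau$. Let $\mathbb P_0$ be the law with that petal absent, and put $L_\tau=d\mathbb P_\tau/d\mathbb P_0$.

Under $\mathbb P_\tau$, the variable $\log L_\tau$ is a sum of $M_b=b(m+k-1)/2$ bounded i.i.d. terms of mean $\mathcal I(p,\rho_2)$ and $b$ score terms with a fixed integrable law. Apply the law of large numbers to the first sum and Markov's inequality to the second. Uniformly in $\tau$, w.h.p.
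$$\log L_\tau\le x:=(1-\delta/4)\,b\log n.$$

The hypothesis forces $m=O(\log n)$. So for large $n$ there are at least $(n-Nm)^b\ge(n/2)^b$ possible $\tau$. For any estimator $\hat\tau$,
$$\mathbb P(\hat\tau=\pi_2|_J)\le o(1)+(2/n)^be^x\sum_\tau\mathbb P_0(\hat\tau=\tau)\le o(1)+\big(2n^{-\delta/4}\big)^b=o(1).\qquad∎$$
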